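\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{A Convex Program Decides Which Lottery Tickets Exist:\\
Convolutional and Residual Networks without Extra Width or Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existence proofs for strong lottery tickets pay for accuracy with additional layers and channels, which hold exact copies of every feature. We ask what a given layer can be pruned to when it has only the redundancy of its own input. We answer this for each target and each sparsity level, for any incoherent input covariance, and for arbitrary weights, including trained ones, that carry a small random perturbation. Up to an arbitrarily small slack, a generic target has a ticket if and only if some soft mask reaches it and has enough entropy on every set of weights. The required entropy is a log-determinant of the covariance. As a consequence, convolutional and residual networks with analytic activation functions contain tickets for targets of the identical architecture. For kernels of side length $K$, the error is $\exp(-\sqrt K/\mathrm{polylog})$ uniformly over smooth inputs. This exponent is optimal up to logarithmic factors in every dimension.
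\end{abstract}

\section{Introduction}
The Lottery Ticket (LT) Hypothesis \citep{frankle} asserts that a dense network hides a sparse subnetwork that can be trained to do equally well. Its strong form \citep{zhou,ramanujan} asserts that a suitable subnetwork needs no training at all. In experiments, the network that is pruned often has the same architecture as its dense competitor. In the theory it is larger \citep{malach,pensia,orseau}. For convolutional and residual networks, Burkholz \citep{burkholz} showed that one additional layer and a logarithmic factor in the number of channels suffice. Both serve to create exact copies of each feature, so that each target weight becomes a scalar subset sum problem \citep{lueker}.

Copies are only the most extreme form of redundancy. The neighboring pixels under a convolutional filter are redundant before any layer is added. Scalar subset sum approximation cannot fully use this redundancy, since the pixels are correlated without being equal. This leaves a basic question open. Given a layer, its weights, and its inputs, which targets can be obtained by pruning, at which accuracy, and at which sparsity?

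We answer this question with a convex program. A soft mask assigns to each weight a probability of being kept. If a ticket exists, then some soft mask reaches the target. A count of masks gives a second necessary condition, which involves the entropy of the soft mask. Our main theorem states that, for incoherent inputs, there is no further obstruction.

\subsection{Contributions}
1) We prove that every soft mask with enough entropy can be replaced by a binary mask of essentially the same accuracy and density (Thm.~\ref{thm:exist}). The weights need not be centered or identically distributed, and the target need not be small.
2) We prove a matching converse (Thm.~\ref{thm:converse}). Together, the two results identify the density of the sparsest ticket with the value of a convex program.
3) We show that, for convolutions, stationarity can replace the incoherence assumption at the price of a polylogarithmic factor. This gives tickets in deep convolutional and residual networks with the same depth, channels, and kernel size as the target (Thm.~\ref{thm:network}).
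4) For smooth inputs, we determine the best possible error of such tickets up to logarithmic factors in the exponent (Thm.~\ref{thm:smooth}).

\subsection{Related Literature}
Strong LTs were first shown to exist in sources of polynomially larger width \citep{malach}, and then of logarithmically larger width \citep{pensia,orseau}. Later work covers convolutions \citep{cunha,burkholz}, depth $L+1$ \citep{depth,burkholz}, equivariance \citep{ferbach}, prescribed sparsity \citep{natale}, quantization \citep{kumar}, and structured pruning \citep{structured,ferre}. The existence results in this line enlarge the target architecture and do not exploit correlations in the data. In \citep{xiong}, the weights may be perturbed in order to help the approximation. Our perturbation is random and cannot be chosen.

Correlations in the data are used in quantization. DiscQuant \citep{chee} rounds most weights while preserving a low-dimensional set of linear constraints, with polynomially small error. Sigma-delta modulation reaches exponential accuracy for bandlimited signals on the whole line \citep{gunturk}. The entropy bound of Krahmer and Ward \citep{krahmer} for that problem is a precursor of our converse.

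Technically, the closest result is the linear discrepancy theorem of Borst, Dadush, and Mikulincer \citep{borst}, which builds on the Fourier method of \citep{klp,hoberg}. It gives exponential accuracy for independent random vectors whose number is a sufficiently large polynomial in the dimension. In our problem, the vectors are deterministic up to one scalar each, and the dimension may be within a polylogarithmic factor of their number. Entropy governs the scalar problem in \citep{borgs} and the counting of integer points in \citep{barvinok}. Our constraints, one for each subset, have the form of the Slepian--Wolf conditions \citep{slepian}. We also use the digit-by-digit rounding of Lov\'asz, Spencer, and Vesztergombi \citep{lsv}, a sampling argument of Talagrand \citep{talagrand}, and the idea of encoding a set by its trace on a random sample \citep{clarkson}.

\section{Background and notation}
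We consider networks on images indexed by $\Z^d$, with depth $L$, channels $c_0,\dots,c_L$, and layers
\begin{equation}\label{eq:net}
x^{(l)}_i=\phi\Big(\sum_{j=1}^{c_{l-1}}W^{(l)}_{ij}*x^{(l-1)}_j\Big)+\sum_{k<l}\sum_{j=1}^{c_k}R^{(l,k)}_{ij}*x^{(k)}_j .
\end{equation}
This includes finite images with circular padding or without padding. The activation function $\phi$ has Lipschitz constant $\Lambda$. The filters $W$ are supported on $\{0,\dots,K-1\}^d$, have stride one, and contain $N$ weights in total. There are no separate biases. The skip connections $R$ are fixed. The target $f_t$, the source $f_0$, and the ticket $f_\epsilon\subset f_0$ all have the same architecture and the same skip connections. The density of a ticket is the fraction of weights that it keeps.

Throughout, $\eta\in(0,1/2)$ is an arbitrarily small constant.

\begin{assumption}[Source parameters]\label{ass:init}
Each source weight in Layer $l$ has the form $\sigma_l w$. The variables $w$ are independent, and each is uniform on its own interval in $[-1,1]$ of length at least $\eta$.
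\end{assumption}
This covers the usual initialization $U[-\sigma_l,\sigma_l]$. It also covers any fixed weights, such as trained or binary ones, after adding uniform noise of width $\eta\sigma_l$. We let $\beta\ge1$ bound both $\sigma_lc_{l-1}K^d$ and the total $\ell_1$ norm of the skip filters that enter any one channel.

\paragraph{Subset Sum Approximation with Correlated Inputs}
Consider one neuron with weights $w\in[-1,1]^M$, target weights $t\in[-1,1]^M$, and input $z\in\R^M$. For a desired accuracy $\epsilon$, put $\Sigma=\E[zz^\top]/\epsilon^2$ and $\norm{e}_\Sigma^2=e^\top\Sigma e$. A mask $m\in\{0,1\}^M$ has root mean square error at most $\epsilon$ if and only if $\norm{m\odot w-t}_\Sigma\le1$, where $\odot$ is the entrywise product. From now on, $\Sigma$ is any positive semidefinite matrix. Scalar subset sum approximation is the case $\Sigma=\epsilon^{-2}\mathbf 1\mathbf 1^\top$.

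We write $|\cdot|$ for the Euclidean norm. A subscript $V\subseteq[M]$ denotes a subvector or a principal submatrix. With $G=(I+\Sigma)^{-1}$, define
\begin{equation}\label{eq:H}
H(V)=\frac12\log_2\frac{\det(I+\Sigma)}{\det(I+\Sigma_{V^c})}=-\frac12\log_2\det G_V ,
\end{equation}
where the second equality is Jacobi's identity. Informally, $H(V)$ is the number of bits that the weights in $V$ must supply even if all other weights could be trained freely.

\begin{assumption}[Incoherence]\label{ass:inc}
Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $M^{-2}$, and let $P$ be the orthogonal projection onto $E$. The integer $\lambda$ satisfies $\lambda^6\le M\le e^\lambda$, and $P_{ii}\le\lambda^{-6}$ for all $i$.
\end{assumption}
Thus no single input coordinate is indispensable. The dimension of $E$ may be of order $M/\ln^6M$.

\paragraph{Soft Masks}
A soft mask is a vector $p\in[0,1]^M$, and its density is $\frac1M\sum_ip_i$. Let $h$ be the binary entropy function in bits.

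\begin{definition}[Ticket program]\label{def:program}
For a slack $\xi\in\R$, let $\rho_\xi(w,t)$ be the least density of a soft mask $p$ such that
\begin{align}
\norm{p\odot w-t-u}_\Sigma&\le1&&\text{for some }u\in[-1/\lambda,1/\lambda]^M,\label{eq:reach}\\
\sum_{i\in V}h(p_i)&\ge H(V)+\xi|V|&&\text{for all }V\subseteq[M].\label{eq:entropy}
\end{align}
If there is no such $p$, we set $\rho_\xi(w,t)=\infty$.
\end{definition}
This is a convex program in $(p,u)$. As $H$ is supermodular, checking \eqref{eq:entropy} is a submodular minimization problem.

\section{Existence Results}
We first show that the ticket program describes the tickets of one neuron. We then verify its constraints for convolutions and stack the layers.

\subsection{From Soft Masks to Tickets}
Drawing a binary mask at random from $p$ leaves a sampling error that can be exponentially larger than the desired accuracy. We therefore draw most of the mask at random and use a small reserve of weights to reduce the sampling error to $e^{-\Omega(\lambda)}$. This yields a distribution on nearly correct masks that retains almost all the entropy of $p$. The last digits of the weights then scatter these masks on all finer scales. Condition \eqref{eq:entropy} ensures that one of them lands close enough to the target.

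\begin{theorem}[LT existence]\label{thm:exist}
For every $\eta$ there is a $\lambda_0$ such that the following holds. Let $w$ satisfy Assumption~\ref{ass:init}, let $\Sigma$ satisfy Assumption~\ref{ass:inc} with $\lambda\ge\lambda_0$, and fix $t\in[-1,1]^M$ and $t'$ with $\norm{t'-t}_\infty\le1/\lambda$. With probability at least $1-e^{-\lambda}$, either $\rho_\eta(w,t)=\infty$, or there is a mask $m\in\{0,1\}^M$ of density at most $\rho_\eta(w,t)+\eta$ with
\[
\norm{m\odot w-t'}_\Sigma\le1+\eta .
\]
\end{theorem}

A converse cannot hold for every target, since $m\odot w$ is a target that always has a ticket. It does hold for almost all targets near any given one.

\begin{theorem}[Converse]\label{thm:converse}
Let $\Sigma$ satisfy Assumption~\ref{ass:inc} with $\lambda\ge\lambda_0(\eta)$, and let $w,t\in[-1,1]^M$ be arbitrary. For all but a fraction $e^{-\lambda}$ of the targets $t'\in t+[-1/\lambda,1/\lambda]^M$, there is no mask $m$ of density less than $\rho_{-\eta}(w,t)$ with $\norm{m\odot w-t'}_\Sigma\le1$.
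\end{theorem}

The proofs are in the appendix. The two bounds meet as $\eta\to0$. Indeed, if the program is feasible with some slack $\xi>\eta$, then mixing that solution with an optimal one for slack $-\eta$ gives $\rho_\eta-\rho_{-\eta}\le2\eta/\xi$.

The main difficulty in Thm.~\ref{thm:exist} is that $\dim E$ is nearly $M$. A Gaussian approximation of the subset sums is then off by factors that are far too large. We avoid such an approximation. We cut a Fourier integral into convex cells, on each of which the absolute value of the integrand is bounded by a log-concave function, and compare each cell directly with the central one.

\subsection{$(L_0=L_t)$-Construction}
We next describe a simple class of targets for which a soft mask is available.

\begin{definition}\label{def:adm}
A target network is \emph{admissible with density $\rho$} if each of its weights equals $\sigma_l\E[q(w)w]$, where $\sigma_lw$ is the source weight at the same position. Here $q:[-1,1]\to[\eta,1-\eta]$ is measurable, may differ from weight to weight, and satisfies $\E q(w)\le\rho$.
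\end{definition}
Two cases are of particular interest. Let $\eta<\rho\le1/2$.
(a) If the source is initialized as $U[-\sigma_l,\sigma_l]$, then every target with weights bounded by $\sigma_l(\rho-\eta)/2$ is admissible. For a target weight $\sigma_lt$, take $q(w)=\rho+2t\operatorname{sign}(w)$.
(b) If the source arises from any trained target by dividing its weights by $\rho$ and adding centered noise as in Assumption~\ref{ass:init}, then that target is admissible with $q\equiv\rho$.

We prune each row of each filter separately. The input of such a row is a \emph{row segment}, that is, $K$ consecutive pixels of one channel along the first axis. If the features are stationary, the second moment of a row segment is a Toeplitz matrix. In this case, a single determinant controls both the incoherence and all the constraints \eqref{eq:entropy}.

\begin{theorem}[LT existence (identical architecture)]\label{thm:network}
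Let $f_0$ satisfy Assumption~\ref{ass:init} and let $f_t$ be admissible with density $\rho$. Let $\delta\in(0,1)$, and let $\lambda$ be an integer with $\max\{\lambda_0(\eta),\ln(2N/\delta)\}\le\lambda\le K^{1/6}$. Assume that the positive semidefinite $K\times K$ Toeplitz matrix $\Sigma_0$ and $\epsilon>0$ satisfy
\begin{equation}\label{eq:toep}
\log_2\det\big(I+K^2\Sigma_0/\epsilon^2\big)\le K/\lambda^8 .
\end{equation}
Then, with probability at least $1-\delta$, there is a ticket $f_\epsilon\subset f_0$ of density at most $\rho+2\eta$ with the following property. For every random input such that all row segments $z$ of the target features $x_t^{(0)},\dots,x_t^{(L-1)}$ obey $\E zz^\top\preceq\Sigma_0$, each entry of $f_\epsilon-f_t$ has root mean square at most $((\Lambda+1)\beta)^L\epsilon$.
\end{theorem}
This applies to every Lipschitz activation function, including ReLUs. The accuracy is determined by the decay of the spectrum of the features.

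\subsection{Smooth Inputs}
For $a>0$, let $\mathcal X_a$ be the set of inputs whose channels are samples $x_j(n)=g_j(n/K)$, $n\in\Z^d$, of functions $g_j$ that are real on $\R^d$, holomorphic on the tube $\{\norm{\operatorname{Im}\zeta}_\infty<a\}$, and bounded there by $1$. Increasing $K$ at fixed $\beta$ means that the same images and filters are resolved more finely. Analytic activation functions, such as Tanh, Sigmoid, GELU, and SiLU, pass this smoothness on to all layers.

\begin{theorem}[Optimal error for smooth inputs]\label{thm:smooth}
Let $\phi$ be real analytic and Lipschitz, and let $f_0$ satisfy Assumption~\ref{ass:init}. There are $c,C>0$, depending only on $\eta,a,\phi,\beta,L,d$, with the following properties.

(a) Let $f_t$ be admissible with density $\rho$, let $\lambda=\lceil\max\{\lambda_0(\eta),\ln(2N/\delta)\}\rceil$, and let $K\ge C\lambda^{10}$. With probability at least $1-\delta$, there is a ticket of density at most $\rho+2\eta$ with
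\[
\sup_{x\in\mathcal X_a}\norm{f_\epsilon(x)-f_t(x)}_\infty\le\exp\big(-c\sqrt K/\lambda^4\big).
\]

(b) Let $L=c_0=c_1=1$, $\sigma_1=K^{-d}$, $\phi'(0)\ne0$, and $K\ge C$. Fix a target with weights bounded by $\sigma_1$ whose corner weight $W(0)$ has magnitude at least $\sigma_1/K$. With probability at least $1-2/(\eta K)$, every subnetwork of $f_0$ has error at least $\exp(-C\sqrt K\ln K)$ on $\mathcal X_a$.
\end{theorem}
Hence a kernel side of about $\log^2(1/\epsilon)$ takes the place of both the additional layer and the additional channels. In case (b) after Definition~\ref{def:adm}, part (a) says that a trained network, once rescaled and slightly perturbed, can be pruned to any constant density without retraining, at an error that is smaller than every power of $1/K$.

\section{Examples and Limitations}
\paragraph{Copies}
For $\Sigma=\epsilon^{-2}\mathbf 1\mathbf 1^\top$ we have $H([M])=\frac12\log_2(1+M/\epsilon^2)$, while $H(V)=O(|V|\log M/M)$ for every proper subset. Up to the slack, the program asks for a soft mask with the right sum and with $\log_2(1/\epsilon)$ bits of entropy. With several independent features, the copies of each feature give a constraint of their own. This shows that the total entropy alone does not decide existence. The example also shows that the noise in Assumption~\ref{ass:init} cannot be dropped, since weights $\pm1$ have only integer subset sums.

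\paragraph{Circular Convolutions}
Consider a single-channel filter that is as large as a periodic stationary image. Then $\Sigma$ is diagonal in the Fourier basis, with eigenvalues $S(\omega)/\epsilon^2$ given by the power spectrum $S$. Assumption~\ref{ass:inc} asks that at most a fraction $\lambda^{-6}$ of these reach $M^{-2}$. Put
\[
R_\epsilon=\frac1{2M}\sum_\omega\log_2\big(1+S(\omega)/\epsilon^2\big).
\]
Jensen's inequality gives $\log\det G_V\ge\sum_{i\in V}(\log G)_{ii}$. Thus $H(V)\le R_\epsilon|V|$, with equality for $V=[M]$. Take the target $t=\rho\,\E w$ with $\rho\le1/2$. If $h(\rho)\ge R_\epsilon+\eta$, then $p\equiv\rho$ and $u=\rho P(w-\E w)$ are feasible with high probability, by Hoeffding's inequality. So a ticket of density $\rho+\eta$ exists. If $h(\rho)<R_\epsilon-\eta$, then concavity of $h$ gives $\rho_{-\eta}>\rho$, and almost no nearby target has a ticket of density $\rho$. The trade-off between sparsity and accuracy is therefore $h(\rho)=R_\epsilon$.

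\paragraph{Limitations}
Our results are asymptotic, and we have not run experiments. They give no efficient algorithm for finding the binary mask. As in \citep{burkholz}, the target is fixed before the random part of the weights is drawn. The exact criterion concerns one neuron and needs Assumption~\ref{ass:inc}. Thm.~\ref{thm:smooth} concerns large kernels and inputs that are smooth on the scale of the kernel.

\section{Conclusions}
For incoherent inputs and slightly perturbed weights, entropy is the only thing that separates soft masks from binary ones. The existence and the sparsity of a lottery ticket can therefore be read off from a convex program, whether the weights are freshly initialized or trained. What pruning needs is redundancy relative to the data. Additional layers and channels are one way to create it. For convolutional and residual networks on smooth inputs, the resolution of the input already provides it.

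\appendix
\section{Tools}
Besides Hoeffding's inequality, we use the following known facts. In (F1) and (F2), $P$ is the orthogonal projection onto a subspace $E\subseteq\R^M$, and $P_{ii}\le\tau$ for all $i$.
\begin{itemize}
\item[(F1)] \emph{Matrix Chernoff bound} \citep{tropp}. Let $T$ contain each $i\in[M]$ independently with probability $q$. Except with probability $Me^{-q/(8\tau)}$, we have $|s_T|^2\ge q|s|^2/2$ for all $s\in E$.
\item[(F2)] \emph{Dual Sudakov inequality} \citep{pajor}. The Euclidean ball of radius $R$ in $E$ is covered by $\exp(C\tau\ln(2M)R^2/r^2)$ balls of $\ell_\infty$-radius $r$, for an absolute constant $C$. Here we have inserted $\E\norm{Pg}_\infty\le\sqrt{2\tau\ln(2M)}$ for a standard Gaussian vector $g$.
\item[(F3)] \emph{Pr\'ekopa's theorem} \citep{prekopa}. Marginals of log-concave functions are log-concave. In particular, if $\psi(y,z)=\psi(-y,-z)$ is log-concave, then $\int\psi(y,z)\,dz$ is maximal at $y=0$.
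\item[(F4)] \emph{Symmetrization and contraction} \citep{ledoux}. Let $a_i\in[-1,1]$ be independent, let $\chi_i$ be independent uniform signs, and let $\theta>0$. With suprema over any bounded set of vectors $s$,
\[
\E\exp\Big(\theta\sup_s\sum_i(\E a_i-a_i)|s_i|\Big)\le\E\exp\Big(2\theta\sup_s\sum_i\chi_is_i\Big).
\]
\item[(F5)] \emph{Sign patterns} \citep[Ch.~4]{dudley}. As $y$ ranges over a subspace of $\R^M$ of dimension at most $j$, the set $\{i:|y_i|>1\}$ takes at most $(2M+1)^j$ values.
\item[(F6)] \emph{Cube slicing} \citep{ball}. The orthogonal projection of a uniform point of a unit cube onto an $r$-dimensional subspace has density at most $2^{r/2}$.
\item[(F7)] \emph{Bernstein's theorem} \citep{trefethen}. Let a function be real on a compact interval, and holomorphic and bounded by $1$ on a complex neighborhood of it. On the interval, it is within $Ce^{-cr}$ of a real polynomial of degree $r$, where $c,C>0$ depend only on the interval and the neighborhood.
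\end{itemize}

\section{Proofs}
\subsection{Proof of Thm.~\ref{thm:exist}}
In this subsection, $c,C>0$ depend only on $\eta$ and may change from line to line, and $\lambda$ is large in terms of $\eta$. If $E=\{0\}$, the mask $m=0$ works, so we assume otherwise. Define $p_0\in(0,1/2)$ by $h(p_0)=\eta$. Since $H\ge0$, the constraints \eqref{eq:entropy} with $\xi=\eta$ imply $p\in[p_0,1-p_0]^M$.

\paragraph{Groups and classes}
Let $I_i$ be the interval of $w_i$, and let $I_i'$ be the quarter of $I_i$ farthest from $0$. With $\kappa=\eta/4$, the interval $I_i'$ has length at least $\kappa$ and distance at least $\kappa$ from $0$.

We label the coordinates independently of each other and of $w$. A coordinate joins the reserve $F$ with probability $\eta/4$. It receives each of the numbers $0,\dots,6\lambda+1$ with probability $\lambda^{-2}$. Otherwise it joins the main set $A$, which happens with probability at least $1-\eta/3$. Let $O$ be the set of numbered coordinates. The \emph{group} $S_j$ consists of the coordinates with number $j$ and $w_i\in I_i'$. We write $D=S_{6\lambda+1}$. Each coordinate of a group is placed in one of $\lambda^2$ \emph{classes} of that group, uniformly and independently.

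The labels, groups, and classes form the \emph{layout}. Given the layout, the weights in a group are independent and uniform on the intervals $I_i'$.

A class contains each coordinate independently with probability $\lambda^{-4}/4$. By (F1), except with probability $e^{-c\lambda^2}$,
\begin{equation}\label{eq:sample}
|s|\le3\lambda^2|s_T|\qquad\text{for all classes $T$ and all }s\in E.
\end{equation}
Let $L_T:\R^T\to E$ be the pseudoinverse of $s\mapsto s_T$. Under \eqref{eq:sample}, we have $L_Ts_T=s$ for $s\in E$ and $\norm{L_T}\le3\lambda^2$.

\paragraph{Counting frequencies}
For the next three statements, fix a layout satisfying \eqref{eq:sample} and a group $S$. Let $\Gamma$ be a positive definite operator on $E$, and let $\gamma$ be the centered Gaussian measure on $E$ with covariance $\Gamma$. For $s\in E$ put
\[
\norm{s}_*^2=\langle s,\Gamma^{-1}s\rangle,\qquad\mathcal E(s)=\sum_{i\in S}\min\{s_i^2,1\}+\norm{s}_*^2 .
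\]
For each integer $n\ge\lambda^2$, let $\mathcal N_n$ be a maximal subset of $\{\mathcal E\le n\}$ with pairwise $\ell_\infty$-distances greater than $1/\lambda$.

For each $z\in\mathcal N_n$, choose a class $T$ of $S$ with $\sum_{i\in T}\min\{z_i^2,1\}\le n/\lambda^2$. Put $B=\{i\in T:|z_i|>1\}$ and $\bar z=L_Tz_B$, where $z_B$ is padded with zeros. Since $z-\bar z=L_Tz_{T\setminus B}$,
\begin{equation}\label{eq:finger}
|B|\le n/\lambda^2,\qquad|z-\bar z|\le3\lambda\sqrt n .
\end{equation}
There are at most $\lambda^2(M+1)^{n/\lambda^2}\le e^{Cn/\lambda}$ possible pairs $(T,B)$.

\begin{lemma}[Local count]\label{lem:count}
Every Euclidean ball of radius $\Delta_n=e^{14\lambda}\sqrt n$ contains at most $e^{Cn/\lambda}$ points of $\mathcal N_n$.
\end{lemma}
\begin{proof}
Fix $(T,B)$, and round $z_B$ to multiples of $M^{-2}$. This moves $\bar z$ by at most $3\lambda^2M^{-3/2}\le1/(4\lambda)$. Within the ball, there are at most $(3\Delta_nM^2)^{|B|}$ rounded values. As $|B|\le\min\{n/\lambda^2,M\}$ and $(\ln n)/n$ is decreasing, we have $|B|\ln n\le(n/\lambda^2)\ln(\lambda^2M)$. So the number of rounded values is at most $e^{Cn/\lambda}$.

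By \eqref{eq:finger} and (F2), the possible vectors $z-\bar z$ are covered by $\exp(C\lambda^{-6}\cdot\lambda\cdot\lambda^4n)=e^{Cn/\lambda}$ balls of $\ell_\infty$-radius $1/(4\lambda)$. Altogether, the points in question are covered by $e^{Cn/\lambda}$ balls of $\ell_\infty$-radius $1/(2\lambda)$. Each of these contains at most one point of $\mathcal N_n$.
\end{proof}

\paragraph{Comparing cells}
Let $f(x)=\cos x$ for $|x|\le\pi/2$ and $f(x)=0$ otherwise, so that $|\cos x|=\sum_{k\in\Z}f(x-\pi k)$. For $U\supseteq S$ and $k\in\Z^U$, define a cell and its mass by
\[
Q_k=\{s\in E:|w_is_i-\pi k_i|\le\pi/2\text{ for all }i\in U\},\qquad
J_k=\int\prod_{i\in U}f(w_is_i-\pi k_i)\,d\gamma(s).
\]

\begin{lemma}[Cells]\label{lem:cells}
There are random variables $X_n(z)\ge0$, for $n\ge\lambda^2$ and $z\in\mathcal N_n$, that depend only on $w_S$, satisfy $\E X_n(z)^2\le e^{-cn}$, and have the following property. For every $U\supseteq S$, the nonempty cells $Q_k$ with $k\ne0$ can be assigned to pairs $(n,z)$ so that the cells assigned to $(n,z)$ lie within distance $e^\lambda$ of $z$ and have total mass at most $X_n(z)J_0$. Moreover, $Q_0$ lies within distance $e^\lambda$ of $0$, and $J_0\ge\frac12\det(I+2\Gamma)^{-1/2}$.
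\end{lemma}
\begin{proof}
\emph{One cell.} Let $s^k$ minimize the quadratic function $\Psi_k(s)=\sum_{i\in U}(w_is_i-\pi k_i)^2+\norm{s}_*^2$ on the convex set $Q_k$. First-order optimality gives $\Psi_k(s^k+v)\ge\Psi_k(s^k)+\Psi_0(v)$ whenever $s^k+v\in Q_k$. Since $(-\ln\cos)''\ge1$, the function $f_1(x)=e^{x^2/2}f(x)$ is even and log-concave. Put $y_i=w_is_i^k-\pi k_i$, and let $Z_\gamma$ be the normalizing constant of $\gamma$. By (F3),
\begin{equation}\label{eq:onecell}
J_k\le\frac{e^{-\Psi_k(s^k)/2}}{Z_\gamma}\int_E\prod_{i\in U}f_1(y_i+w_iv_i)\,e^{-\Psi_0(v)/2}\,dv\le e^{-\Psi_k(s^k)/2}J_0 .
\end{equation}

\emph{The assignment.} If $\mathcal E(s)<\lambda^2$, then some class has $|s_T|<1$. By \eqref{eq:sample}, $\norm{s}_\infty\le\lambda^{-3}|s|\le3/\lambda$. For $k\ne0$, we have $\norm{s^k}_\infty\ge\pi/2$, so $n=\lceil\mathcal E(s^k)\rceil\ge\lambda^2$. Assign $Q_k$ to $(n,z)$, where $z\in\mathcal N_n$ satisfies $\norm{z-s^k}_\infty\le1/\lambda$. By \eqref{eq:sample}, every cell has diameter at most $3\lambda^2\sqrt M\pi/\kappa$. This proves the claims on distances.

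\emph{Summing over cells.} Fix $(n,z)$ and put $S^+=\{i\in S:|z_i|>1\}$. For a cell assigned to $(n,z)$ and $i\in S\setminus S^+$, we have $|w_is_i^k|<\pi/2$, so $k_i=0$. These coordinates and the term $\norm{s^k}_*^2$ contribute at least $\kappa^2(n-1-|S^+|)_+$ to $\Psi_k(s^k)$.

Every other $i\in U$ satisfies $|w_iz_i-\pi k_i|\le\pi/2+1/\lambda$, which leaves at most two values of $k_i$. If there are two, then $|y_i|\ge\pi/2-2/\lambda$ for both, and so $e^{-y_i^2/2}\le0.3$. If there is one, then $|y_i|\ge d_i-1/\lambda$, where $d_i$ is the distance from $w_iz_i$ to $\pi\Z$. In both cases, these bounds on $e^{-y_i^2/2}$ sum over the values of $k_i$ to at most
\[
b_i=\max\big\{0.6,\ e^{-(d_i-1/\lambda)_+^2/2}\big\}\le1 .
\]
By \eqref{eq:onecell}, we may therefore take
\[
X_n(z)=e^{-\kappa^2(n-1-|S^+|)_+/2}\prod_{i\in S^+}b_i .
\]
For $i\in S^+$, the number $w_iz_i$ is uniform on an interval of length at least $\kappa$. Hence $d_i\ge\kappa/16$ with probability at least $1/2$, and $\E b_i^2\le e^{-c}$. Independence gives $\E X_n(z)^2\le e^{-cn}$.

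\emph{The central cell.} Since $f(x)\ge e^{-x^2}$ on $[-1,1]$,
\[
J_0\ge\int_{\norm{s}_\infty\le1}e^{-|s|^2}d\gamma(s)=\det(I+2\Gamma)^{-1/2}\Pr(\norm{g}_\infty\le1),
\]
where $g$ is a centered Gaussian vector in $E$ with covariance at most $P$. Its coordinates have variance at most $\lambda^{-6}$, so the last probability is at least $1/2$.
\end{proof}

\begin{corollary}[Signs]\label{cor:signs}
Except with probability $e^{-c\lambda^2}$ over $w_S$, every $U\supseteq S$ admits signs $\chi\in\{\pm1\}^U$ with $|P(\chi\odot w_U)|\le e^{-3\lambda}$.
\end{corollary}
\begin{proof}
Take $\Gamma=e^{8\lambda}I_E$. Then $\mathcal N_n$ lies in a ball of radius $\Delta_n$, so $\E\sum_{n,z}X_n(z)\le\sum_{n\ge\lambda^2}e^{Cn/\lambda-cn}\le e^{-c\lambda^2}$. By Markov's inequality, we may assume $\sum_{n,z}X_n(z)\le1/2$. For every $U\supseteq S$ and uniform signs $\chi$, we then have
\[
\E_\chi\exp\Big(-\tfrac12e^{8\lambda}|P(\chi\odot w_U)|^2\Big)=\int\prod_{i\in U}\cos(w_is_i)\,d\gamma\ge J_0-\sum_{k\ne0}J_k\ge\tfrac14(1+2e^{8\lambda})^{-M/2}.
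\]
Hence some $\chi$ has $|P(\chi\odot w_U)|^2\le9\lambda Me^{-8\lambda}\le e^{-6\lambda}$.
\end{proof}

\paragraph{Repairing the sampling error}
A \emph{completion} of $m_A\in\{0,1\}^A$ is an extension $m$ to $[M]$ that equals $1/2$ on $S_0$, equals $1$ on $D$, and is binary elsewhere.

\begin{lemma}[Repair]\label{lem:repair}
Except with probability $e^{-c\lambda^2}$ over the layout and $w$, the following holds. Suppose that $p\in[p_0,1-p_0]^M$, $t^*\in\R^M$, and $m_A\in\{0,1\}^A$ satisfy
\[
\norm{p\odot w-t^*}_\infty\le4/\lambda,\qquad\norm{P((m_A-p_A)\odot w_A)}_\infty\le2/\lambda .
\]
Then $m_A$ has a completion $m$ with $|P(m\odot w-t^*)|\le2e^{-3\lambda}$.
\end{lemma}
\begin{proof}
The variables $a_i=p_0|w_i|1_F(i)-1_O(i)$ are independent and have means at least $p_0\eta^2/16-7/\lambda\ge c$. Apply (F4) to $\{s\in E:\norm{s}_1\le1\}$ with $\theta=\lambda^2$. As $\langle\chi,s\rangle\le\norm{P\chi}_\infty\norm{s}_1$, its right side is at most $2Me^{2\theta^2\lambda^{-6}}\le4M$. So, except with probability $e^{-c\lambda^2}$,
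\begin{equation}\label{eq:zonotope}
p_0\sum_{i\in F}|w_is_i|\ge\sum_{i\in O}|s_i|+\frac6\lambda\norm{s}_1\qquad\text{for all }s\in E.
\end{equation}
We also assume \eqref{eq:sample} and the conclusion of Cor.~\ref{cor:signs} for $S_1,\dots,S_{6\lambda}$.

Define $x\in[0,1]^M$ as $m_A$ on $A$, as $p$ on $F$, as $2^{-j}$ on $S_j$ for $1\le j\le6\lambda$, as $1/2$ on $S_0$, as $1$ on $D$, and as $0$ on the rest of $O$. For $s\in E$, the hypotheses bound $|\langle x\odot w-t^*,s\rangle|$ by the right side of \eqref{eq:zonotope}. The left side is the support function of $\{P(v\odot w_F):v\in[-p_0,p_0]^F\}$. By convex separation, we can change $x_F$ within $[0,1]^F$ so that $P(x\odot w-t^*)=0$.

Round $x_F$ to multiples of $2^{-6\lambda}$, which causes an error of at most $2^{-6\lambda}\sqrt M\le e^{-3\lambda}$. Now proceed as in \citep{lsv} for $j=6\lambda,\dots,1$. At the start of step $j$, all entries outside $S_0$ are multiples of $2^{-j}$. Let $U$ be the set of those that are odd multiples. The entries on $S_j$ have not been changed so far, so $U\supseteq S_j$. Add $2^{-j}\chi$ to $x_U$, with $\chi$ from Cor.~\ref{cor:signs}. This keeps $x$ in $[0,1]^M$, makes all entries outside $S_0$ multiples of $2^{-j+1}$, and causes an error of at most $2^{-j}e^{-3\lambda}$. The final vector is the desired completion.
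\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:exist}]
\emph{Step 1: Choosing the soft mask from the leading digits.}
Split each $I_i$ into $2^{6\lambda}$ equal pieces, and let $\bar w_i$ be the midpoint of the piece that contains $w_i$. The pieces have length at least $e^{-5\lambda}$, and $|w-\bar w|\le e^{-3\lambda}$. Let $\mathcal F$ be generated by $\bar w$ and the layout. Given $\mathcal F$, the weights are independent and uniform on their pieces.

Consider the pairs $(p,t^*)$ in which $p$ satisfies \eqref{eq:entropy} with $\xi=\eta$, and
\[
\norm{t^*-t'}_\Sigma\le1,\qquad\norm{p\odot\bar w-t^*}_\infty\le3/\lambda .
\]
Every feasible point $(p,u)$ of the program gives such a pair, with $t^*=p\odot w-u+t'-t$. If there is no pair, there is thus nothing to prove. Otherwise, choose a pair of least density as a function of $\bar w$ alone. Its density is at most $\rho_\eta(w,t)$. It suffices to find a mask with at most $\sum_ip_i+\eta M$ ones and $\norm{m\odot w-t^*}_\Sigma\le\eta$.

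\emph{Step 2: A distribution on nearly correct masks.}
For a class $T$ of $S_0$ and $B\subseteq T$, let $\mathcal V(T,B)$ be the family of sets $V=\{i:|y_i|>1\}$ with $y\in L_T\R^B$ and $V\cap T\subseteq B$. By (F5), it has at most $(2M+1)^{|B|}$ members.

Draw independent bits $m_i$ with mean $p_i$, and write $p_i(1)=p_i$ and $p_i(0)=1-p_i$. Call $m_A$ \emph{typical} if
\begin{align}
&\norm{P((m_A-p_A)\odot\bar w_A)}_\infty\le1/\lambda,\qquad\sum_{i\in A}m_i+|A^c|\le\sum_{i}p_i+\eta M,\label{eq:typ1}\\
&\sum_{i\in V\cap A}\log_2\frac1{p_i(m_i)}\ge H(V)-C_1\lambda|B|\qquad\text{for all $T$, $B$, and }V\in\mathcal V(T,B).\label{eq:typ2}
\end{align}
We bound the failure probability given $\bar w$, jointly over the layout and the bits. By Hoeffding's inequality, \eqref{eq:typ1} fails with probability at most $e^{-c\lambda^2}$.

For \eqref{eq:typ2}, condition also on $T$. If $B=\emptyset$, then $V=\emptyset$ and there is nothing to check. Otherwise, the variables $1_A(i)\log_2(1/p_i(m_i))$ for $i\in V\setminus T$ are independent and lie in $[0,C]$. By \eqref{eq:entropy}, their means add up to at least
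\[
(1-\eta/3)\sum_{i\in V\setminus B}h(p_i)\ge H(V)+\tfrac23\eta|V|-|B|.
\]
Hoeffding's inequality bounds the failure probability for this $V$ by $\exp(-c(\eta|V|+C_1\lambda|B|)^2/|V|)$. This is at most $e^{-9\lambda|B|}$ for a suitable constant $C_1=C_1(\eta)$. There are at most $e^{3\lambda j}$ triples $(T,B,V)$ with $|B|=j\ge1$. Hence $m_A$ is typical except with probability $e^{-5\lambda}$.

For each typical $m_A$, choose a completion $m$ that minimizes $|P(m\odot\bar w-t^*)|$. Let $\mathcal G\in\mathcal F$ be the event that a pair was chosen, that \eqref{eq:sample} holds, that $m_A$ is typical with conditional probability at least $1/2$, and that all these minima are at most $3e^{-3\lambda}$. By Markov's inequality and Lemma~\ref{lem:repair}, the probability that a pair was chosen but $\mathcal G$ fails is at most $e^{-2\lambda}$.

On $\mathcal G$, let $\nu$ be the law of the chosen completion, conditioned on $m_A$ being typical. It is determined by $\mathcal F$. For $m$ in its support, $y(m)=P(m\odot w-t^*)$ satisfies $|y(m)|\le4e^{-3\lambda}$. By \eqref{eq:typ2},
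\begin{equation}\label{eq:spread}
\max_\alpha\nu(m_{V\cap A}=\alpha)\le2^{1-H(V)+C_1\lambda|B|}\qquad\text{for }V\in\mathcal V(T,B).
\end{equation}

\emph{Step 3: The Fourier integral.}
We introduce an independent auxiliary vector $Y\in E$, which will be removed in Step 5. Its coordinates in an orthonormal basis are independent with density $(1-\cos\omega y)/(\pi\omega y^2)$, where $\omega=e^{12\lambda}$. This density has characteristic function $(1-|\cdot|/\omega)_+$ and gives mass at most $4/(\pi\omega r)$ to $\{|y|>r\}$. So $\E e^{2\ii\langle Y,s\rangle}=0$ for $|s|>e^{13\lambda}$, and $|Y|\le e^{-8\lambda}$ except with probability $e^{-2\lambda}$.

Apply Lemma~\ref{lem:cells} with $U=S=S_0$ and $\Gamma=M^2P\Sigma P$, and write $\norm{e}_\Gamma^2=e^\top\Gamma e$. With $\hat\nu(s)=\E_{m\sim\nu}e^{2\ii\langle y(m),s\rangle}$ and uniform signs $\chi$ on $S_0$, consider
\begin{equation}\label{eq:Z}
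Z=\E_{m\sim\nu}\E_\chi e^{-\frac12\norm{\chi\odot w_{S_0}+2y(m)+2Y}_\Gamma^2}
=\int\hat\nu(s)\,e^{2\ii\langle Y,s\rangle}\prod_{i\in S_0}\cos(w_is_i)\,d\gamma(s).
\end{equation}
On $Q_0$, the cosines are nonnegative. If $|Y|\le e^{-8\lambda}$, then $2|\langle y(m)+Y,s\rangle|\le1$ there, so $Q_0$ contributes at least $J_0/2$ to the real part of the integral. Let $Z_n$ be the contribution of all cells assigned to a pair $(n,z)$ with the given $n$.

\emph{Step 4: The other cells.}
For $z\in\mathcal N_n$, take $T,B,\bar z$ from \eqref{eq:finger}, and put
\[
V=\{i:|\bar z_i|>e^{7\lambda}\sqrt n\},\qquad a(z)^2=2^{3-H(V)+C_1\lambda|B|}.
\]
These depend only on the layout. By \eqref{eq:finger}, we have $|z_i|>1$ on $V$, so $V\in\mathcal V(T,B)$. We prove two estimates.

First, let $s$ lie in a cell assigned to $(n,z)$. Then $|s_i|\ge e^{6\lambda}$ for $i\in V$. As $w_i$ is uniform on a piece of length at least $e^{-5\lambda}$, this gives $|\E[e^{\pm2\ii w_is_i}\mid\mathcal F]|\le1/M$. Expand $|\hat\nu(s)|^2$ with two independent samples $m,m'$ from $\nu$, and use \eqref{eq:spread}:
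\begin{equation}\label{eq:collision}
\E\big[|\hat\nu(s)|^2\mid\mathcal F,w_{S_0}\big]\le\E_{m,m'}M^{-\#\{i\in V\cap A:\,m_i\ne m_i'\}}
\le\Big(1+\frac1M\Big)^M\max_\alpha\nu(m_{V\cap A}=\alpha)\le a(z)^2 .
\end{equation}

Second, we count the points $z\in\mathcal N_n$ with a given set $V$. For $v\in\R^M$ and $z\in E$, we have $v^\top Gv\le|v-z|^2+\langle z,\Sigma^{-1}z\rangle$, since the left side is the minimum of the right side over $z$ in the range of $\Sigma$. Take for $v$ the vector $z_V$ padded with zeros. Outside $V$ we have $|z_i|\le2e^{7\lambda}\sqrt n$, and $\langle z,\Sigma^{-1}z\rangle=M^2\norm{z}_*^2\le M^2n$. With $R=e^{8\lambda}\sqrt n$, it follows that
\[
|z_{V^c}|\le R,\qquad z_V^\top G_Vz_V\le R^2 .
\]
The axes of this ellipsoid have lengths $2Rg_j^{-1/2}$, where $g_j\in(0,1]$ are the eigenvalues of $G_V$. Cut the $j$th axis into $\lceil g_j^{-1/2}/2\rceil\le g_j^{-1/2}$ parts of length at most $4R$. This splits the points into at most $(\det G_V)^{-1/2}=2^{H(V)}$ sets of diameter at most $6R\sqrt M\le\Delta_n$. By Lemma~\ref{lem:count}, there are at most $2^{H(V)}e^{Cn/\lambda}$ such points. The factors $2^{\pm H(V)}$ cancel. Summing over the at most $e^{Cn/\lambda}$ triples $(T,B,V)$, and using $|B|\le n/\lambda^2$, we get
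\begin{equation}\label{eq:suma}
\sum_{z\in\mathcal N_n}a(z)^2\le e^{Cn/\lambda}.
\end{equation}

Now write $|Z_n|^2$ as a double integral over $s,s'$. Averaging over $Y$ removes all pairs with $|s-s'|>e^{13\lambda}$. By the Cauchy--Schwarz inequality, \eqref{eq:collision}, and Lemmas~\ref{lem:cells} and~\ref{lem:count}, we have on $\mathcal G$
\[
\frac{\E\big[|Z_n|^2\mid\mathcal F,w_{S_0}\big]}{J_0^2}\le\sum_{|z-z'|\le\Delta_n}a(z)X_n(z)\,a(z')X_n(z')\le e^{Cn/\lambda}\sum_{z}a(z)^2X_n(z)^2 .
\]
The right side depends only on the layout and on $w_{S_0}$. By \eqref{eq:suma} and Lemma~\ref{lem:cells}, its expectation given any layout satisfying \eqref{eq:sample} is at most $e^{Cn/\lambda-cn}$. Consequently,
\[
\E\Big[1_{\mathcal G}\sum_{n\ge\lambda^2}|Z_n|/J_0\Big]\le e^{-c\lambda^2}.
\]

\emph{Step 5: Conclusion.}
By Steps 3 and 4, we have $Z\ge J_0/4\ge\frac18\det(I+2\Gamma)^{-1/2}$ on $\mathcal G$, except with probability $2e^{-2\lambda}$. Moreover,
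\[
\ln\det(I+2\Gamma)\le\dim E\cdot\ln(2M^2)+\ln\det(I+\Sigma)\le3M,
\]
because $\dim E\le\lambda^{-6}M$ and \eqref{eq:entropy} gives $H([M])\le M$. So, for some $m$ and $\chi$, the squared norm in \eqref{eq:Z} is at most $4M$. Replace the entries $1/2$ on $S_0$ by $(1+\chi_i)/2$. This gives a binary mask $m$ that equals $1$ on $D$, has at most $\sum_ip_i+\eta M$ ones by \eqref{eq:typ1}, and satisfies
\begin{equation}\label{eq:final}
\norm{m\odot w+Y-t^*}_\Gamma^2\le M .
\end{equation}

To remove $Y$, let $T$ be a class of $D$. The vector $y'=L_T^\top Y$ is supported on $D$, satisfies $Py'=Y$, and has $|y'|\le3\lambda^2|Y|$. Since $m=1$ on $D$, adding $Y$ in \eqref{eq:final} has the same effect as adding $y'$ to $w_D$. If $|Y|\le e^{-8\lambda}$, this shift changes the law of $w$ given $\mathcal F$ by at most $e^{5\lambda}\norm{y'}_1\le e^{-2\lambda}$ in total variation. Hence, with a total failure probability of at most $5e^{-2\lambda}\le e^{-\lambda}$, such a mask also exists with $Y=0$.

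Finally, $e=m\odot w-t^*$ has entries bounded by $2$, and $\Sigma\preceq M^{-2}(\Gamma+I)$. So $\norm{e}_\Sigma^2\le5/M\le\eta^2$, as required in Step 1.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:converse}}
\begin{proof}
Suppose that more than a fraction $e^{-\lambda}$ of the cube has a mask of the stated kind. Draw $t'$ uniformly from this part of the cube, and let $m$ be its first such mask in a fixed order. Put $p=\E m$ and $u=\E t'-t$. By convexity, \eqref{eq:reach} holds, and the density of $p$ is less than $\rho_{-\eta}(w,t)$. We reach a contradiction by proving \eqref{eq:entropy} with $\xi=-\eta$.

Fix $V$, and let $g_j$ be the eigenvalues of $G_V$. Since $I-G\preceq P+M^{-2}I$, we have $\sum_j(1-g_j)\le2\lambda^{-6}|V|$. Thus the number $r$ of eigenvalues below $1/2$ is at most $4\lambda^{-6}|V|$. As $-\frac12\log_2g\le1-g$ on $[1/2,1]$, the other eigenvalues contribute at most $2\lambda^{-6}|V|$ to $H(V)$. If $r=0$, then $H(V)\le\eta|V|$ and we are done. Otherwise $|V|\ge\lambda^6/4$.

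The vector $e=m\odot w-t'$ satisfies
\[
e_V^\top(G_V)^{-1}e_V\le e^\top G^{-1}e=|e|^2+\norm{e}_\Sigma^2\le10M,
\]
where the first inequality is the Schur complement formula. So the event $m_V=\alpha$ confines the projection of $t'_V$ onto the $r$ corresponding eigenvectors to a box with sides $2\sqrt{10Mg_j}$. By (F6), this projection has density at most $e^\lambda\lambda^r$. Therefore
\[
\Pr(m_V=\alpha)\le e^\lambda\big(7\lambda\sqrt M\big)^r\,2^{-H(V)+2\lambda^{-6}|V|}\le2^{-H(V)+\eta|V|}.
\]
The Shannon entropy of $m_V$ is thus at least $H(V)-\eta|V|$. By subadditivity, it is at most $\sum_{i\in V}h(p_i)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:network}}
\begin{lemma}[Stationary inputs]\label{lem:toeplitz}
If $\Sigma$ is a positive semidefinite $K\times K$ Toeplitz matrix, then for all $V\subseteq[K]$,
\[
H(V)\le\frac{1+\ln K}{K}\,|V|\,\log_2\det(I+\Sigma).
\]
\end{lemma}
\begin{proof}
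The function $\Phi(U)=\frac12\log_2\det(I+\Sigma_U)$ is monotone and submodular, and $H(V)=\Phi([K])-\Phi(V^c)$. On intervals, $\Phi$ depends only on the length. By submodularity, the increments $\varphi_j=\Phi([j])-\Phi([j-1])$ are therefore nonincreasing, so $\varphi_j\le\Phi([K])/j$.

Fix a center $i_0$, and order $[K]$ by distance from $i_0$. Every initial segment is an interval, and $i$ has rank at least $|i-i_0|+1$. Add the elements of $V$ to $V^c$ in this order. When $i$ is added, all its predecessors are present. By submodularity, it increases $\Phi$ by at most $\Phi([K])/(|i-i_0|+1)$. Sum over $i\in V$, average over $i_0$, and use $\sum_{i_0}1/(|i-i_0|+1)\le2(1+\ln K)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:network}]
Consider one row of one filter, with normalized source weights $w$ and target weights $t$. Put $M=K$ and $\Sigma=\Sigma_0/\epsilon^2$, and note that $\lambda^6\le K\le N\le e^\lambda$. Let $G'$ and $H'$ belong to the Toeplitz matrix $K^2\Sigma$. By Lemma~\ref{lem:toeplitz} and \eqref{eq:toep}, both $H(V)$ and $H'(V)$ are at most $2\lambda^{-7}|V|$. As $P\preceq2(I-G')$,
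\[
P_{ii}\le2(1-G'_{ii})\le-2\ln G'_{ii}\le3H'(\{i\})\le\lambda^{-6}.
\]
So Assumption~\ref{ass:inc} holds.

Take $p_i=q_i(w_i)$ from Definition~\ref{def:adm}, and $u=P(p\odot w-t)$. Since $h(p_i)\ge2\eta$, the constraints \eqref{eq:entropy} hold with $\xi=\eta$. The variables $p_iw_i-t_i$ are independent and centered. By Hoeffding's inequality, except with probability $e^{-\lambda}$, we have $\norm{u}_\infty\le1/\lambda$ and $p$ has density at most $\rho+\eta$. Also $\norm{(I-P)(p\odot w-t)}_\Sigma\le2/\sqrt K\le1$, so \eqref{eq:reach} holds. Thm.~\ref{thm:exist} with $t'=t$ now gives a mask of density at most $\rho+2\eta$ with $\norm{m\odot w-t}_{\Sigma_0}\le2\epsilon$. By a union bound, all rows succeed with probability at least $1-2Ne^{-\lambda}\ge1-\delta$.

Let $\mathrm{err}_l$ be the largest root mean square error of any entry in Layers $0,\dots,l$. A channel of Layer $l$ uses $c_{l-1}K^{d-1}$ rows. When applied to the target features, they change the preactivation by at most $2\epsilon\sigma_lc_{l-1}K^{d-1}\le\beta\epsilon$ in root mean square. (A convolution reverses the row segment, but $\Sigma_0$ is invariant under reversal.) The pruned filters of the channel have total $\ell_1$ norm at most $\beta$, and so do its skip filters. Hence
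\[
\mathrm{err}_l\le\Lambda\beta(\mathrm{err}_{l-1}+\epsilon)+\beta\,\mathrm{err}_{l-1}.
\]
This implies $\mathrm{err}_l+\epsilon\le(\Lambda+1)\beta(\mathrm{err}_{l-1}+\epsilon)$, and $\mathrm{err}_0=0$ gives the claim.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:smooth}}
In this subsection, constants may depend on $\eta,a,\phi,\beta,L,d$.

\begin{proof}[Proof of (a)]
All target features are samples of functions that are real on $\R^d$, and holomorphic and bounded on a tube, with width and bound independent of $K$ and of $x\in\mathcal X_a$. Indeed, suppose this holds up to Layer $l-1$ with bound $b$. The preactivations and the skip terms of Layer $l$ are then samples of such functions with bound $\beta b$. The function $\phi$ has a bounded holomorphic extension to a neighborhood of $[-\beta b,\beta b]$. By Cauchy's estimates, the preactivations map a thinner tube into this neighborhood. This proves the claim for Layer $l$.

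A row segment therefore has entries $z_j=g(j/K)$ for $0\le j<K$, where $g$ is holomorphic and bounded on a fixed strip. Apply (F7) to $g\circ\arcsin$ on $[0,\sin1]$. We obtain a real polynomial $Q$ of degree $r$ with $|g(\zeta)-Q(\sin\zeta)|\le C_2e^{-c_2r}$ on $[0,1]$. As $Q$ is bounded on $[0,\sin1]$, Chebyshev's growth bound for polynomials gives $|Q|\le e^{C_3r}$ on $[-1,1]$. Hence $Q(\sin\zeta)=\sum_{|k|\le r}\alpha_ke^{\ii k\zeta}$ with $\sum_k|\alpha_k|^2\le e^{2C_3r}$. By the Cauchy--Schwarz inequality,
\[
zz^\top\preceq\Sigma_0:=2e^{2C_3r}\,\Theta+2C_2^2Ke^{-2c_2r}I,\qquad\Theta_{jj'}=\sum_{|k|\le r}e^{\ii k(j-j')/K}.
\]
The matrix $\Theta$ is real, positive semidefinite, and Toeplitz, and has rank at most $2r+1$.

Choose $r=\lfloor c_4\sqrt K/\lambda^4\rfloor$ and $\epsilon=e^{-c_2r/2}$. If the constant in $K\ge C\lambda^{10}$ is large enough in terms of $c_4$, then $r$ exceeds any prescribed multiple of $\lambda\ge\ln K$. The matrix $K^2\Sigma_0/\epsilon^2$ then has at most $2r+1$ eigenvalues above $1/K$, and these are at most $e^{C_5r}$. So the left side of \eqref{eq:toep} is at most $C_6r^2$, which is at most $K/\lambda^8$ for small $c_4$.

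Apply Thm.~\ref{thm:network}, and regard each $x\in\mathcal X_a$ as a constant random input. One ticket works for all of them, with error at most $((\Lambda+1)\beta)^Le^{-c_2r/2}\le\exp(-c\sqrt K/\lambda^4)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $w_0$ and $t_0$ be the normalized corner weights. With probability at least $1-2/(\eta K)$, we have $|w_0-t_0|\ge1/K$. For every mask, $e=m\odot w-t$ then satisfies $|e_0|\ge1/K$ and $\norm{e}_\infty\le2$.

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r=\lceil(d+3)\sqrt K\ln K\rceil$, and put
\[
g(\zeta)=\mathsf T_r\big(1+\sin(1/K)-\sin\zeta\big).
\]
Then $|g|\le1$ on $[1/K,1]$, and $|g|\le e^{C_7r}$ on the strip $|\operatorname{Im}\zeta|<a$. For large $K$, also $g(0)\ge\frac12e^{r/\sqrt K}\ge\frac12K^{d+3}$.

Take the input $x(n)=e^{-(dC_7+1)r}\prod_{j=1}^dg(-n_j/K)$, which lies in $\mathcal X_a$ and is bounded by $e^{-r}$. At position $0$, the preactivations of the subnetwork and the target differ by at least
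\[
K^{-d}e^{-(dC_7+1)r}\Big(\frac{g(0)^d}K-2K^dg(0)^{d-1}\Big)\ge e^{-C_8r}.
\]
Both preactivations lie in $[-e^{-r},e^{-r}]$, where $|\phi'|\ge|\phi'(0)|/2$ for large $K$. The skip terms agree. So the outputs differ by at least $\exp(-C\sqrt K\ln K)$.
\end{proof}

\end{document}
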